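\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bL}{\boldsymbol{\mathcal{L}}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}

\title{\LARGE\bf Arrhenius law and phase selection for noisy quantum particles\\ with graphon interaction}
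\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behaviour of $N$ continuously observed finite-level quantum particles, interacting through dense graphs that converge to a graphon. Each particle is assumed to be exposed to noise with an arbitrarily weak depolarizing component. When the limiting graphon Lindblad system has finitely many equilibria and all its orbits converge, we prove an Arrhenius law: the inverse spectral gap and the mixing time of the $N$-particle Lindblad generator both equal $e^{N\Gamma+o(N)}$. The exponent $\Gamma$ is given by a Freidlin--Wentzell formula, depends on the graphs only through the graphon, and is positive if two equilibria are asymptotically stable. Under the same assumptions, one-particle measurements in the stationary state obey a large deviation principle, and a minimum principle selects the equilibria on which this state can concentrate. Without the assumption on the limiting system, we prove that the dynamical free energy of the output signal has a limit. Detailed balance, permutation symmetry and weak coupling are not required.
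\end{abstract}

\section{Introduction}

A graphon system replaces a large heterogeneous network by a continuum of independent particles driven by an averaged field \cite{lovasz,bcw}. If this limit has several stable equilibria, it cannot remain valid forever. The finite system typically has one stationary state, whereas the limit never leaves the basin in which it starts. One then wants to know which equilibrium survives and how long the others last. For classical particles the answer is the theory of Freidlin and Wentzell \cite{fw}, extended to mean-field systems in \cite{dg}; see \cite{ys} for the spectral gap.

Quantum mean-field limits go back to \cite{spohn} for closed systems, to \cite{am} for open systems (see also \cite{cl}), and to \cite{kol} for observed systems. Chalal, Amini, Guo and Amini \cite{source} introduced observed quantum particles with graphon interaction, together with the graphon Lindblad system studied below. Propagation of chaos has since been proved for blockwise graphons \cite{gqfs}, and for mixed states on the complete graph \cite{guo}. A central limit theorem is given in \cite{kar}, and large deviation estimates near the mean for closed systems in \cite{krs,rs}. These limit theorems concern a fixed time horizon. Longer times are a central theme of the physics of dissipative phase transitions. There, activated switching, intermittent photon emission and the closing of the spectral gap are studied by semiclassical and numerical methods \cite{ds,lhc,ates,minganti}, under the hypothesis of a spectral separation \cite{mac}, or in special solvable models \cite{rc}. We know of no proof, for a general class of models, that the exponential rate of the gap exists.

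The classical argument stops the process near an equilibrium and uses the strong Markov property. A quantum system has no macroscopic path to stop. Measuring its macroscopic state disturbs it, and even a small disturbance may change an exponentially small probability. Moreover, these probabilities are given by oscillatory integrals, so that lower bounds must exclude destructive interference.

In this paper we establish the Freidlin--Wentzell picture for the model of \cite{source}, without feedback and with an additional nondegenerate one-particle noise of any positive strength (Assumption~\ref{as:noise}). If the graphon system has finitely many equilibria and all its orbits converge (Assumption~\ref{as:flow}), we obtain the exact exponential rate of the gap and of the mixing time, a large deviation principle for the stationary state, and a selection rule for the phases. The main step is a regeneration property (Proposition~\ref{prop:regen}). Once the environment has seen the system near an equilibrium for long enough, the conditional state agrees with a fixed state up to a factor $e^{\delta N}$, in the order of operators. This rests on a Harnack inequality which is uniform in $N$. We also borrow Pickl's counting method \cite{pickl} with an exponential weight as in \cite{nr}, the postselection technique \cite{ckr}, the selection of saddle points by Morse theory (see \cite{pw}), and Nummelin's splitting \cite{num}.

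Sections~\ref{sec:graphon} and~\ref{sec:model} describe the graphs and the particles, and Section~\ref{sec:results} states the results. They are proved in Sections~\ref{sec:harnack}--\ref{sec:long}. Section~\ref{sec:example} gives a bistable example and Section~\ref{sec:conc} concludes.

\subsection{Notations}
Let $\HH=\mathbb C^d$ and $I=[0,1]$. A subscript $q\in\{1,\dots,N\}$ indicates that a matrix or a map acts on the $q$-th factor of $\HH^{\otimes N}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. An \emph{effect} is an operator $0\le F\le\one$. For linear maps on matrices, $\cT^*$ is defined by $\tr(F\,\cT\rho)=\tr((\cT^*F)\rho)$, and $\cT\le\cT'$ means that $\cT'-\cT$ is positive. CP means completely positive.

The depolarizing channel is $\Delta x=\tr(x)\one/d$. Its Choi matrix is a multiple of the identity. Hence, for every Hermiticity-preserving map $\cT$ on a set $J$ of at most three particles,
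\begin{equation}\label{eq:choi}
C\|\cT\|\prod_{q\in J}\Delta_q\pm\cT\quad\text{is CP}.
\end{equation}
Likewise $d^2\Delta-\cT$ is CP for every one-particle channel $\cT$.

The letters $c,C$ denote positive constants independent of $N$. In the phrase ``for large $N$'', the threshold may depend on the graphs and on all fixed parameters, but not on states or effects. The bounded Lipschitz distance between probability measures is denoted by $\dist$. Large deviation principles (LDP) are at speed $N$, for the weak topology.

\section{Graphs and graphons}\label{sec:graphon}

A graphon is a symmetric measurable function $\W:I^2\to I$. A weighted graph is a symmetric $N\times N$ matrix $\xi$ with entries in $I$. Its step kernel $\W^\xi$ equals $\xi_{pq}$ on $I_p\times I_q$, where $I_q=(\frac{q-1}N,\frac qN]$.

\begin{definition}[Norms]
For a bounded kernel $\mathrm U$, put $\|\mathrm U\|_\square=\sup_{S,S'\subset I}|\int_{S\times S'}\mathrm U|$. Let $\|\mathrm U\|_{\rm op}$ be the norm of the associated integral operator on $L^2(I)$.
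\end{definition}

If $|\mathrm U|\le1$, then $\|\mathrm U\|_{\rm op}\le C\|\mathrm U\|_\square^{1/2}$, by \cite[Lemma 8.11]{lovasz} and interpolation. Also $\|\xi-\xi'\|=N\|\W^\xi-\W^{\xi'}\|_{\rm op}$.

Throughout, $(\xi^N)$ is a sequence of weighted graphs with zero diagonal such that $\|\W^{\xi^N}-\W\|_\square\to0$. This covers both constructions of \cite{source}, the Bernoulli one almost surely. Let $\W_b$ be the average of $\W$ over the squares of a $b\times b$ grid. We call $\xi'_{pq}=\W_b(p/N,q/N)$ the \emph{block graph}. Then
\begin{equation}\label{eq:block}
\lim_{b\to\infty}\limsup_{N\to\infty}N^{-1}\|\xi^N-\xi'\|=0 .
\end{equation}

\section{Interacting quantum particles}\label{sec:model}

Let $\tilde H$ be Hermitian on $\HH$, let $L$ be any matrix, and let $A$ be Hermitian on $\HH\otimes\HH$ and invariant under exchange. We write $A=\sum_ae_aB_a\otimes B_a$, with at most $d^2$ Hermitian matrices $B_a$ and signs $e_a$. The one-particle and $N$-particle generators are
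\begin{align*}
\cL x&=-\iu[\tilde H,x]+LxL^\dag-\tfrac12\{L^\dag L,x\}+\mathcal Dx,\\
\bL_N\rho&=-\frac{\iu}{N}\sum_{p<q}\xi^N_{pq}[A_{pq},\rho]+\sum_q\cL_q\rho,\qquad \Phi_t=e^{t\bL_N}.
\end{align*}
The term $\mathcal D$, absent from \cite{source}, describes unobserved noise. The following assumption is in force in the whole paper.

\begin{assumption}[Nondegenerate noise]\label{as:noise}
For some $\kappa>0$, the map $\mathcal D-\kappa(\Delta-\id)$ is a Lindblad generator.
\end{assumption}

Equivalently, the Kossakowski matrix of $\mathcal D$ is positive definite, which is an open and dense condition. Each particle is observed through $L$ with efficiency $\eta\in(0,1]$, in one of two ways.

\paragraph{Homodyne detection}
The outputs are $\dd Y^q_t=\dd W^q_t+\sqrt\eta\tr((L_q+L_q^\dag)\rho_t)\dd t$, with independent Wiener processes $W^q$, and
\[
\dd\rho_t=\bL_N\rho_t\,\dd t+\sqrt\eta\sum_q\big(L_q\rho_t+\rho_tL_q^\dag-\tr((L_q+L_q^\dag)\rho_t)\rho_t\big)\dd W_t^q .
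\]

\paragraph{Photon counting}
The outputs $Y^q$ are counting processes with intensities $\eta\tr(L_q\rho_{t-}L_q^\dag)$, and
\[
\dd\rho_t=\bL_N\rho_{t-}\dd t+\sum_q\Big(\frac{L_q\rho_{t-}L_q^\dag}{\tr(L_q\rho_{t-}L_q^\dag)}-\rho_{t-}\Big)\big(\dd Y^q_t-\eta\tr(L_q\rho_{t-}L_q^\dag)\dd t\big).
\]

In both cases $\EE[\rho_t]=\Phi_t\rho_0$, and this state determines the law of the outputs after time $t$. By It\^o's formula, the total signal $X_t=\sum_qY^q_t$ satisfies $\EE[e^{sX_t}]=\tr(e^{t\bL_N^s}\rho_0)$. Here $\bL^s_N$ is obtained by adding to $\cL x$ the term $s\sqrt\eta(Lx+xL^\dag)+s^2x/2$ or $\eta(e^s-1)LxL^\dag$, respectively.

Lemma~\ref{lem:harnack} below shows that $\Phi_1$ maps all states to invertible states. Hence $\bL_N$ has a unique stationary state $\rho^{\rm st}_N$, the eigenvalue $0$ is simple, and all other eigenvalues have negative real part.

\begin{definition}[Spectral gap and mixing time]
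\[
g_N=\min\{-\re z: z\in\mathrm{spec}\,\bL_N,\ z\ne0\},\qquad
t_N=\inf\{t:\|\Phi_t\rho-\Phi_t\rho'\|_1\le1\text{ for all states }\rho,\rho'\}.
\]
\end{definition}

\section{Graphon system and main results}\label{sec:results}

\subsection{The graphon Lindblad system}
Let $\cX$ be the set of measurable maps $u\mapsto m^u$ from $I$ to the states of $\HH$, with the weak topology of $L^2$. It is compact and metrizable. Put $A^x=\sum_ae_a\tr(B_ax)B_a$. The mean states of the graphon particles of \cite{source} solve
\begin{equation}\label{eq:flow}
\dot m^u_t=\cL m^u_t-\iu[h^u_t,m^u_t],\qquad h^u_t=\int_I\W(u,v)A^{m^v_t}\dd v .
\end{equation}
We write $m_t=\varphi_tm_0$, and $m^\otimes=\bigotimes_qN\int_{I_q}m^u\dd u$ for the product state with profile $m$.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(i)] System \eqref{eq:flow} is well posed. Replacing $\W$ by $\W'$ changes $h_t$ by at most $C(T)\|\W-\W'\|_{\rm op}$ in $L^2(I)$, for $t\le T$.
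\item[(ii)] The map $m_0\mapsto h$ is continuous from $\cX$ to $\mathcal C([0,T],L^2)$, and $\varphi_t$ is continuous on $\cX$.
\item[(iii)] In any Hermitian field, the one-particle evolution contracts differences of states at rate $\kappa$. Equilibria satisfy $m^u\ge c\one$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Picard iteration and Gr\"onwall's lemma. For (ii), the fields are uniformly Lipschitz in time and the integral operator of $\W$ is compact. Along a weakly convergent sequence of initial data, they therefore have limit points in $\mathcal C([0,T],L^2)$. We can then pass to the limit in \eqref{eq:flow} and use uniqueness. For (iii), the evolution contains resets to $\one/d$ at rate $\kappa$. This gives the contraction. The lower bound follows by keeping only the event of a recent reset.
\end{proof}

\begin{assumption}[Convergent flow]\label{as:flow}
System \eqref{eq:flow} has finitely many equilibria $m_1,\dots,m_k$, and every orbit converges in $\cX$ to one of them.
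\end{assumption}

\subsection{Statements}
A \emph{forest} on $\{1,\dots,k\}$ consists of a set of roots and of one arrow $i\to j$ out of every other vertex, with no cycle. Given numbers $V(i,j)\ge0$, its cost is the sum of $V$ over its arrows. Let $\mathcal V_1$ and $\mathcal V_2$ be the least costs of a forest with one root and with two roots. Let $\mathcal V(i)$ be the least cost with the single root $i$. As in \cite[Chapter 6]{fw}, put
\[
\Gamma=\mathcal V_1-\mathcal V_2\quad(\Gamma=0\text{ if }k=1),\qquad U(i)=\mathcal V(i)-\mathcal V_1 .
\]
The costs $V(i,j)$ that we use are defined in \eqref{eq:V}. They are the exponential rates of the probability that the environment sees the system for a long time near $m_i$ and later near $m_j$. They are finite and depend on the graphs only through $\W$.

\begin{theorem}[Arrhenius law]\label{th:gap}
Under Assumptions~\ref{as:noise} and~\ref{as:flow},
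\[
\lim_{N\to\infty}\frac1N\log\frac1{g_N}=\lim_{N\to\infty}\frac1N\log t_N=\Gamma .
\]
If at least two equilibria are asymptotically stable in $\cX$, then $\Gamma>0$.
\end{theorem}

Let $(F_o)_{o\in\mathcal O}$ be a finite family of nonzero effects on $\HH$ with sum $\one$. Perform this measurement on every particle in the state $\rho^{\rm st}_N$, with outcomes $o_1,\dots,o_N$.

\begin{theorem}[Stationary state and phase selection]\label{th:stat}
Under Assumptions~\ref{as:noise} and~\ref{as:flow}, the measure $\frac1N\sum_q\delta_{(q/N,o_q)}$ satisfies an LDP, whose rate function depends on the graphs only through $\W$. Its distance to the finite set
\[
\big\{\dd u\otimes(\tr(F_om_i^u))_{o\in\mathcal O}\ :\ U(i)=0\big\}
\]
tends to zero in probability.
\end{theorem}

The last result concerns the dynamical free energy of \cite{gl}. The mean signal $\jmath(m)$ of a profile is $\sqrt\eta\int\tr((L+L^\dag)m^u)\dd u$ for homodyne detection, and $\eta\int\tr(L^\dag Lm^u)\dd u$ for counting.

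\begin{theorem}[Output signal]\label{th:signal}
Under Assumption~\ref{as:noise} alone, for both types of detection and every $s\in\mathbb R$, the limit
\[
\Lambda(s)=\lim_{N\to\infty}\lim_{t\to\infty}\frac1{Nt}\log\EE[e^{sX_t}]
\]
exists. It is independent of the initial states and depends on the graphs only through $\W$. If two equilibria have different mean signals, then $\Lambda$ is not differentiable at $0$.
\end{theorem}

\section{Harnack inequality and stability}\label{sec:harnack}

\begin{definition}[Regular operator]
A nonzero operator $E\ge0$ on $\HH^{\otimes N}$ is \emph{$c$-regular} if $E\ge c\Delta_qE$ for all $q$. We omit $c$ when it does not depend on $N$.
\end{definition}

Using this inequality for $q=1,\dots,N$ in turn, we get
\begin{equation}\label{eq:floor}
E\ge(c/d)^N\tr(E)\,\one\ge(c/d)^N\|E\|\,\one .
\end{equation}

\begin{definition}[Admissible system]
Consider, for a weighted graph $\xi$ and bounded functions $\theta_a\ge0$, the equation
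\begin{equation}\label{eq:adm}
\dot\sigma=\cA(t)\sigma:=\sum_q\mathcal G_q(t)\sigma+\sum_a\theta_a(t)\,\mathcal H_a(t)\sigma,
\end{equation}
where
\[
\mathcal H_a\sigma=\mathbf V_a\sigma+\sigma\mathbf V_a^\dag,\qquad
\mathbf V_a(t)=-\frac{\iu e_a}{2N}\sum_{p,q}\xi_{pq}B_{a,p}(t)B_{a,q}(t).
\]
The maps $\mathcal G_q$ and the matrices $B_{a,q}$ act on particle $q$ and may depend on it. The $B_{a,q}$ need not be Hermitian. The system is \emph{$K$-admissible} if $\|\mathcal G_q\|,\|B_{a,q}\|\le K$ and each $\mathcal G_q(t)-K^{-1}\Delta_q$ generates a CP semigroup. Unless stated otherwise, $\theta_a\equiv1$.
\end{definition}

\begin{lemma}[Harnack inequality]\label{lem:harnack}
Let $K\ge2$. There is $\ell\in(0,\frac12]$, depending only on $K$ and $d$, with the following property. If a $K$-admissible system satisfies
\begin{equation}\label{eq:theta}
\int_s^{s+\ell}\theta_a(t)(t-s)^{-1/2}\dd t\le K\sqrt\ell\quad\text{for all }a,
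\end{equation}
and $\sigma_s\ge0$, then $\sigma_t\ge\frac{t-s}{2K}\Delta_q\sigma_t$ for all $q$ and $t\in[s,s+\ell]$. The same holds, with time reversed, for $-\dot E=\cA(t)^*E$.
\end{lemma}

\begin{proof}
By continuity we may take $\sigma_s$ invertible, and then $\sigma_t$ stays invertible. Put $\gamma=1/K$ and $\theta=1+\sum_a\theta_a$. Suppose that on some interval $[s,t^*]\subset[s,s+\ell]$,
\begin{equation}\label{eq:boot}
\sigma_t\ge\tfrac\gamma4(t-s)\Delta_p\sigma_t\quad\text{for all }p.
\end{equation}
Fix $q$, and put $D=\Delta_q\sigma$ and $\cA^\circ=\cA-\gamma\Delta_q$. The evolution generated by $\cA^\circ$ is positive.

Only the terms of $\cA^\circ$ that involve $q$ contribute to $[\cA^\circ,\Delta_q]\sigma$. By \eqref{eq:choi}, the one-particle terms contribute at least $-C\theta D$. The others give $O(N)$ expressions $O_pX_q\sigma Y_q^\dag+\text{h.c.}$, with $p\neq q$, bounded matrices $O,X,Y$, and coefficients $O(\theta/N)$. By \eqref{eq:choi} and \eqref{eq:boot},
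\[
Y_q\sigma Y_q^\dag\le CD,\qquad O_pX_q\sigma X_q^\dag O_p^\dag\le C\Delta_q\Delta_p\sigma\le C(t-s)^{-1}D .
\]
The Cauchy--Schwarz inequality with weight $(t-s)^{1/2}$ now gives
\[
[\cA^\circ,\Delta_q]\sigma\ge-\beta D,\qquad\beta(t)=C\theta(t)(t-s)^{-1/2}.
\]
Let $f$ solve $\dot f=\gamma-(\beta+\gamma)f$ with $f(s)=0$. Then
\[
\frac{\dd}{\dd t}(\sigma-fD)=\cA^\circ(\sigma-fD)+f\big(\beta D+[\cA^\circ,\Delta_q]\sigma\big).
\]
The source is positive, so $\sigma\ge fD$ on $[s,t^*]$.

By \eqref{eq:theta} we can choose $\ell$ such that $\int_s^{s+\ell}(\beta+\gamma)\le\log2$. Then $f(t)\ge\gamma(t-s)/2$. As $\sigma$ is invertible, \eqref{eq:boot} is then strict at $t^*$. It therefore extends to all of $[s,s+\ell]$, and the claim follows. The dual equation has the same form, because $\Delta^*=\Delta$.
\end{proof}

Fix $T\ge1$ and nonzero operators $\sigma_0,E_T\ge0$. Let $\sigma_t$ and $E_t$ solve the forward and the dual equation. The number $Z=\tr(E_t\sigma_t)>0$ does not depend on $t$. Suppose that \eqref{eq:theta} and its time reversal hold at the points of a grid of $[0,T]$ with mesh at most $\ell/2$, as they do if $\theta_a\equiv1$. Then $\sigma_t$ is regular for $t\ge T/2$, and $E_t$ is regular for $t\le T/2$. By \eqref{eq:choi},
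\begin{equation}\label{eq:weak}
|\tr(E_t\,\cT\sigma_t)|\le C\|\cT\|Z
\end{equation}
for every Hermiticity-preserving $\cT$ acting on at most three particles.

\begin{lemma}[Stability]\label{lem:stab}
For $K$-admissible systems, the following hold with $C=C(K,T,d)$, uniformly in $\sigma_0$ and $E_T$.
\begin{enumerate}
\item[(i)] Replacing $\xi$ by $\xi'$ changes $\log Z$ by at most $C\|\xi-\xi'\|$.
\item[(ii)] Modifying the coefficients of one particle during a time $\varepsilon$ changes $\log Z$ by at most $C\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Interpolate the data linearly, which preserves admissibility. The derivative of $Z$ is $\int_0^T\tr(E_t\,(\partial\cA)\sigma_t)\dd t$, so (ii) follows from \eqref{eq:weak}.

For (i), fix $a$ and $t$, and suppose that $\sigma=\sigma_t$ is regular. Then $B_p\sigma B_p^\dag\le C\sigma$, so $\hat B_p=\sigma^{-1/2}B_p\sigma^{1/2}$ has norm at most $C$. With $\varpi=\sigma^{1/2}E\sigma^{1/2}$,
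\[
\tr(EB_pB_q\sigma)=\tr(\varpi\hat B_p\hat B_q)=\langle\hat B_p^\dag\varpi^{1/2},\hat B_q\varpi^{1/2}\rangle_{\rm HS}.
\]
These vectors have norm at most $C\sqrt Z$. Hence $|\sum_{p,q}(\xi-\xi')_{pq}\tr(EB_pB_q\sigma)|\le CNZ\|\xi-\xi'\|$. If instead $E_t$ is regular, use $E^{1/2}B_pE^{-1/2}$ and $E^{1/2}\sigma E^{1/2}$.
\end{proof}

\begin{lemma}[Concentration]\label{lem:conc}
If $E$ is regular and $\omega$ is a product state, then for $|s|\le1$,
\[
\log\tr(\omega E^s)\le s\tr(\omega\log E)+Cs^2N .
\]
\end{lemma}

\begin{proof}
We have $c\Delta_qE\le E\le d^2\Delta_qE$. By operator monotonicity, $X_0=E^s$ therefore lies within a factor $e^{C|s|}$ of a positive operator acting trivially on particle $q$. Let $\EE_qX=\tr_q(\omega_qX)\otimes\one_q$ and $X_q=\EE_qX_{q-1}$. The maps $\EE_q$ are positive, so $e^{-C|s|}X_q\le X_{q-1}\le e^{C|s|}X_q$. Thus $D=X_{q-1}-X_q$ satisfies $DX_{q-1}^{-1}D\le Cs^2X_q$. With $G_t=(X_q+t)^{-1}$,
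\[
\log X_{q-1}-\log X_q=\int_0^\infty\big(G_tDG_t-G_tD(X_{q-1}+t)^{-1}DG_t\big)\dd t .
\]
The map $\EE_q$ annihilates the first term. The integral of the subtracted term is at most $Cs^2\int_0^\infty X_qG_t^2\dd t=Cs^2\one$. Hence $\tr(\omega\log X_{q-1})\ge\tr(\omega\log X_q)-Cs^2$. Sum over $q$ and use $X_N=\tr(\omega E^s)\one$.
\end{proof}

\section{Finite time horizon}\label{sec:finite}

\subsection{An auxiliary observation}
We read part of the noise as a measurement, which leaves the dynamics unchanged. Fix invertible matrices $M_1,\dots,M_{\alpha_0}$ such that the $M_\alpha^\dag M_\alpha$ have sum $\one$ and span the Hermitian matrices. Put $\Theta x=\sum_\alpha M_\alpha xM_\alpha^\dag$ and $\kappa_0=\kappa/2d^2$. Then
\[
\cL=\cL'+\kappa_0(\Theta-\id),
\]
and $\cL'-\frac\kappa2(\Delta-\id)$ is still a Lindblad generator.

Divide time into \emph{windows} of length one. In each window, each particle \emph{reports} the time and the index $\alpha$ of its first jump through $\Theta$, if there is one. Reports lie in the compact space $\Omega=([0,1]\times\{1,\dots,\alpha_0\})\cup\{\emptyset\}$. Let $Q$ be the law on $\Omega$ given by an exponential time of rate $\kappa_0$ and a uniform index.

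Given the report $(t,\alpha)$, let the particle evolve by $\cL'$ before $t$, by $x\mapsto\alpha_0M_\alpha xM_\alpha^\dag$ at $t$, and by $\cL$ after $t$. Given $\emptyset$, let it evolve by $\cL'$. Together with the interaction, this defines CP maps $\mathcal J_y$ for $y\in\Omega^N$. The Dyson expansion gives $\int\mathcal J_y\,Q^{\otimes N}(\dd y)=\Phi_1$.

Let $R_q(t)$ be the ordered product of the matrices $\sqrt{\alpha_0}M_\alpha$ applied to particle $q$ up to time $t$. Conjugation by $\bigotimes_qR_q^{-1}$ removes the jumps. It gives a system \eqref{eq:adm} with $B_{a,q}=R_q^{-1}B_aR_q$. Over $T$ windows this system is $K(T)$-admissible for all reports, since a conjugate of $\Delta$ has a positive definite Choi matrix. Lemma~\ref{lem:harnack} for one window then gives:
\begin{equation}\label{eq:reg}
\mathcal J_y^*E\text{ is $c_0$-regular for all $y$ and all nonzero $E\ge0$, with $c_0$ fixed.}
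\end{equation}
Nonzero mixtures of these operators are also $c_0$-regular. We put $C_0=\log(d/c_0)$.

Let $\mu^j_N$ be the empirical measure on $I\times\Omega$ of the labels $q/N$ and the reports of window $j$. For $m\in\cX$, let $\nu(m)$ be the joint law of a uniform label $u$ and of the first report of one particle, started from $m^u$ and driven by the field $h^u_t$ of \eqref{eq:flow}. The report of window $j$ then has law $\nu(\varphi_{j-1}m)$. The map $\nu$ is continuous by Lemma~\ref{lem:flow}. It is injective, because the density of the report $(t,\alpha)$ tends to $\kappa_0\tr(M_\alpha^\dag M_\alpha m^u)$ as $t\to0$. Therefore $\dist(\nu(m),\nu(m'))$ metrizes $\cX$.

\subsection{Large deviations}

\begin{lemma}[Finitely many species]\label{lem:species}
Consider $K$-admissible systems on $[0,T]$ whose particles belong to finitely many species $j$, of sizes $N_j$ with $N_j/N\to\lambda_j$. Suppose that $\sigma_0$ and $E_T$ are products. Suppose that their factors, the coefficients $\mathcal G_q,B_{a,q}$ and the weights $\xi_{pq}=w_{jj'}$ depend only on the species, and that the $B_{a,q}$ are step functions of time. Then $N^{-1}\log Z$ converges to a limit determined by these data and $\lambda$.
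\end{lemma}

\begin{proof}
\emph{Step 1: kicks.} Divide $[0,T]$ into cells of length $\tau$. In the middle half of each cell, place one narrow pulse of mass $\tau$ for each $a$, at distinct times. Let $\bar\theta_a$ be the resulting train of pulses, and let $\theta_a$ interpolate linearly between $1$ and $\bar\theta_a$. After increasing $K$, and for small $\tau$, condition \eqref{eq:theta} holds in both directions from the endpoints of the cells. So \eqref{eq:weak} applies.

The derivative of $\log Z$ along the interpolation is $\sum_a\int(\bar\theta_a-1)f_a\,\dd t$, where $f_a=\tr(E_t\mathcal H_a\sigma_t)/Z$. Between the jumps of the $B_{a,q}$ we have $\dot f_a=\tr(E_t[\mathcal H_a,\cA]\sigma_t)/Z$. This commutator is a sum of maps on at most three particles, whose norms add up to at most $CN(1+\sum_{a'}\theta_{a'})$. By \eqref{eq:weak}, the total variation of $f_a$, jumps included, is at most $CN$. The primitive of $\bar\theta_a-1$ is bounded by $\tau$ and vanishes at $0$ and $T$. Hence $\log Z$ changes by at most $CN\tau$.

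Now shrink the pulses at fixed $N$. The interaction becomes a finite sequence of \emph{kicks} $\sigma\mapsto e^{\tau\mathbf V_a}\sigma e^{\tau\mathbf V_a^\dag}$, separated by noninteracting evolution. It suffices to treat this system for each fixed $\tau$.

\emph{Step 2: Gaussian representation.} Choose complex matrices $\Xi_a$ with $\Xi_a\Xi_a^{\sf T}=-\iu\tau e_aw$. Let $\gamma_N$ be the centred Gaussian measure with covariance $N^{-1}\one$. The Hubbard--Stratonovich identity reads
\[
e^{\tau\mathbf V_a}=\int\exp\Big(\sum_j(\Xi_az)_j\sum_{q\in j}B_{a,q}\Big)\gamma_N(\dd z).
\]
Use it at every kick, and choose Kraus decompositions of the one-particle evolutions between kicks. We obtain entire vector-valued functions $v_j$ on a space $\mathbb C^{\sf n}$, independent of $N$, such that $Z=Z_N(0)$, where
\[
Z_N(\zeta)=\Big\|\int_{\mathbb R^{\sf n}}e^{N\zeta\cdot z}\bigotimes_jv_j(z)^{\otimes N_j}\,\gamma_N(\dd z)\Big\|^2,\qquad\zeta\in\mathbb C^{\sf n}.
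\]
Here $\|v_j(z)\|^2>0$ is the value of $Z$ for a single particle with the kicks $e^{(\Xi_az)_jB_a}$.

By a shift of contour, $e^{-N\re\zeta\cdot\zeta}Z_N(\zeta)$ is the value of $Z$ when each kick is multiplied by the commuting one-particle factors $e^{(\Xi_a\zeta)_jB_{a,q}}$. Just before a kick, the state is $c(\tau)$-regular whatever the earlier kicks were, by Lemma~\ref{lem:harnack}. There $|\tr(EB_{a,q}\sigma)|\le C(\tau)\tr(E\sigma)$ for all $E\ge0$. Hence the functions $N^{-1}\log Z_N$ are locally Lipschitz, uniformly in $N$. The same argument for one particle shows that $\nabla\log\|v_j\|$ is bounded on $\mathbb C^{\sf n}$.

It is thus enough to treat a dense set of $\zeta$. Put
\[
\mathsf S(z)=\re(2\zeta\cdot z-z\cdot z)+\sum_j\lambda_j\log\|v_j(z)\|^2 .
\]
Then $|\nabla\mathsf S|\to\infty$ at infinity. By Sard's theorem, for an open dense set of $\zeta$ the critical points are nondegenerate and finite in number. The critical value at $z$ has differential $2\re(z\cdot\dd\zeta)$ with respect to $\zeta$. We may therefore also assume that the critical values are distinct.

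\emph{Step 3: the contour.} Call \emph{contour} a locally finite, piecewise smooth $\sf n$-cycle which agrees with $\mathbb R^{\sf n}$ outside a compact set. By Stokes' theorem we may integrate over any contour. Let $s_*$ be the infimum over contours of the maximum of $\mathsf S$. It is finite, since every contour meets $\iu\mathbb R^{\sf n}$, where $\mathsf S$ is bounded below.

For small $\varepsilon$, Morse theory \cite{milnor,palais} describes the group $H_{\sf n}(\{\mathsf S\le s_*+\varepsilon\},\{\mathsf S\le s_*-\varepsilon\})$. It vanishes unless $s_*=\mathsf S(z_0)$ for a critical point $z_0$ of index $\sf n$. In that case it is generated by a small disc $\mathbb D$, on which $\mathsf S$ has a unique and nondegenerate maximum at $z_0$. A contour lying in $\{\mathsf S\le s_*+\varepsilon\}$, with its far part removed, defines a class in this group. The class is nonzero by the definition of $s_*$. So there is a contour made of a nonzero multiple of $\mathbb D$ and of a chain in $\{\mathsf S\le s_*-\varepsilon/2\}$.

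\emph{Step 4: no cancellation.} Put $\hat v_j=v_j(z_0)/\|v_j(z_0)\|$ and, near $z_0$,
\[
\phi(z)=\zeta\cdot z-\tfrac12z\cdot z+\sum_j\lambda_j\log\langle\hat v_j,v_j(z)\rangle .
\]
Then $2\re\phi\le\mathsf S$, with equality at $z_0$. Hence $\phi'(z_0)=0$, and $\re\phi$ has a unique, nondegenerate maximum on $\mathbb D$ at $z_0$. The form $\re\phi''(z_0)$ changes sign under multiplication by $\iu$. So the tangent space of $\mathbb D$ at $z_0$ is totally real, and $\dd z_1\wedge\dots\wedge\dd z_{\sf n}$ does not vanish on it.

Define $\phi_N$ like $\phi$, with $N_j/N$ in place of $\lambda_j$, and with $\zeta_N\to\zeta$ chosen so that $\phi_N'(z_0)=0$. Laplace's method gives $|\int_{\mathbb D}e^{N\phi_N}\dd z|=e^{Ns_*/2+o(N)}$. Up to a polynomial factor, this is the scalar product of the contribution of $\mathbb D$ with the unit vector $\bigotimes_j\hat v_j^{\otimes N_j}$. The norm of that contribution is at most $e^{Ns_*/2+o(N)}$, and the rest of the contour gives exponentially less. Thus $N^{-1}\log Z_N(\zeta_N)\to s_*$, and equicontinuity concludes.
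\end{proof}

\begin{proposition}[LDP for the reports]\label{prop:ldp}
Let $m$ be an equilibrium. Start from $m^\otimes$, collect the reports of $T$ windows, and then measure $(F_o)$ on every particle. The empirical measure of the labels and of these data satisfies an LDP. Its rate function depends on the graphs only through $\W$.
\end{proposition}

\begin{proof}
Let $Q'$ be the product of $Q^{\otimes T}$ and of the uniform law on $\mathcal O$. The density of the data with respect to $Q'^{\otimes N}$ is the number $Z$ of an admissible system. Consider data whose empirical measures converge to some $\mu$, possibly along a subsequence.

Replace the graph by the block graph, and $m$ by its block averages. Round the report times using a fine partition whose boundaries are $\mu$-null. By Lemma~\ref{lem:stab}, \eqref{eq:block} and the bound $m^u\ge c\one$, the resulting change of $N^{-1}\log Z$ is as small as we wish. Lemma~\ref{lem:species} applies to the new system. Hence $N^{-1}\log Z$ converges to a finite number $\mathcal M(\mu)$, which depends on the data and the graphs only through $\mu$ and $\W$.

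Under $Q'^{\otimes N}$, the empirical measure satisfies the labelled form of Sanov's theorem (see \cite[Section 4.6]{dz}). Its rate is $\mathrm{Ent}(\mu\,|\,\dd u\otimes Q')$ if $\mu$ has uniform labels, and $+\infty$ otherwise. The probabilities of shrinking balls around $\mu$ therefore have the rate $\mathrm{Ent}(\mu\,|\,\dd u\otimes Q')-\mathcal M(\mu)$. The space of measures is compact, so the LDP follows from \cite[Theorem 4.1.11]{dz}.
\end{proof}

\subsection{Propagation of chaos from arbitrary states}
For an equilibrium $m$ and $r>0$, define
\begin{equation}\label{eq:K}
\cK=\int 1_{\{\dist(\mu^1_N,\nu(m))<r\}}\,\mathcal J_y\,Q^{\otimes N}(\dd y)\ \le\ \Phi_1 .
\end{equation}
This is the evolution over one window, restricted to reports that look like those of $m$.

\begin{proposition}\label{prop:chaos}
\begin{enumerate}
\item[(i)] For all $T\in\mathbb N$ and $r>0$ there is $c>0$ with the following property. For large $N$ and any initial state, with probability at least $1-e^{-cN}$ some $m'\in\cX$ satisfies $\dist(\mu_N^j,\nu(\varphi_{j-1}m'))<r$ for all $j\le T$.
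\item[(ii)] If $m$ is an equilibrium, then $\tr(\cK^jm^\otimes)\to1$ for all $j,r$. Also $N^{-1}\sum_q\tr(O_q\Phi_tm^\otimes)\to\int\tr(Om^u)\dd u$ for all $t$ and all matrices $O$.
\item[(iii)] If $m$ is an equilibrium and $\delta>0$, there are $l\in\mathbb N$ and $r_0,c>0$ such that, for $r\le r_0$, large $N$, all states $\rho$ and all effects $F$,
\[
\tr(F\cK^l\rho)\le e^{\delta N}\tr(Fm^\otimes)+e^{-cN}.
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: product states.} Let $\xi$ be any weighted graph. Attach a passive copy of $\HH$ to each particle, and start from a product of unit vectors $\psi_q\in\HH\otimes\HH$. Let $m^q_t,h^q_t$ solve \eqref{eq:flow} for the kernel $\W^\xi$, started from the marginals of the $\psi_q$.

Unravel all the jumps of $\cL$, including those of $\Theta$. Let $\mathfrak H_t$ be the $L^2$ space of functions of the one-particle jump history up to time $t$, with values in $\HH\otimes\HH$. One particle in the field $h^q$ evolves by isometries $U_q(T,t):\mathfrak H_t\to\mathfrak H_T$. The $N$ particles are described by a unit vector $\Psi_t\in\mathfrak H_t^{\otimes N}$. Up to a phase, $\tilde\Psi_t=\bigotimes_qU_q(T,t)\Psi_t$ solves
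\[
\iu\,\partial_t\tilde\Psi=\mathbf H\tilde\Psi,\qquad\mathbf H=\frac1{2N}\sum_{a,p,q}e_a\xi_{pq}b_{a,p}b_{a,q},\qquad
b_{a,q}=U_q(T,t)\big(B_a-\tr(B_am^q_t)\big)U_q(T,t)^* .
\]
Let $P_q$ be the projection on $U_q(T,0)\psi_q$, and put $\mathcal N=\sum_qP_q^\perp$. Since $P_qb_{a,q}P_q=0$, we have $b=bP^\perp+P^\perp bP$. For unit vectors $f$ in the range of $1_{\{\mathcal N\le n\}}$,
\[
\sum_p\|P^\perp_pf\|\le\sqrt{Nn},\qquad\sum_{p\ne q}\|P_p^\perp P_q^\perp f\|\le Nn .
\]
It follows that $|\langle f,\mathbf Hf'\rangle|\le C(n+1)$ for two such vectors. Moreover $\mathbf H$ changes $\mathcal N$ by at most $2$. So, for $0\le\lambda\le1$ and expectations in $\tilde\Psi_t$,
\[
|\langle[\mathbf H,e^{\lambda\mathcal N}]\rangle|\le C\lambda\langle(\mathcal N+1)e^{\lambda\mathcal N}\rangle .
\]
With $\lambda_t=e^{-Ct}$, Gr\"onwall's lemma gives $\langle\Psi_T,e^{\lambda_T\mathcal N}\Psi_T\rangle\le e^{CT}$.

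Decompose $\Psi_T$ according to the set of $q$ at which $P_q^\perp$ acts, and apply the Cauchy--Schwarz inequality. For every effect $F$ on $\mathfrak H_T^{\otimes N}$ and large $N$, we get
\begin{equation}\label{eq:cond}
\langle\Psi_T,F\Psi_T\rangle\le e^{\varepsilon'N}\sup_\chi\langle\chi,F\chi\rangle+Ce^{-\lambda_T\varepsilon N}.
\end{equation}
Here $\varepsilon'\to0$ as $\varepsilon\to0$. The vectors $\chi$ are the unit vectors which factor as $\bigotimes_qU_q(T,0)\psi_q$ outside a set $J$ of at most $\varepsilon N$ particles.

Under such a $\chi$, the reports outside $J$ are independent. Apply Hoeffding's inequality to a finite net of test functions, and take $\varepsilon$ small. Then \eqref{eq:cond} shows that every $\mu^j_N$ is within $r$ of its mean for independent particles, except with probability $e^{-cN}$. The constant $c=c(r,T)$ does not depend on $\xi$ or on the $\psi_q$. The same applies to the outcomes of a one-particle measurement. With Lemma~\ref{lem:flow}, this proves (ii).

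\emph{Step 2: symmetrization.} For (i) and (iii) we replace $\xi^N$ by the block graph. By Lemma~\ref{lem:stab} and \eqref{eq:block}, this multiplies probabilities by at most $e^{\varepsilon_bN}$, with $\varepsilon_b\to0$. The exponents obtained below do not depend on $b$, so we choose $b$ last. Let $G$ be the group of permutations preserving the blocks. They move $\mu^j_N$ by at most $1/b$. So we may enlarge our events slightly to make them $G$-invariant.

For $\pi\in G$, let $\rho^\pi$ and $F^\pi$ be the permuted operators. The average of the $\rho^\pi$ has a purification $\Psi$ which is symmetric within each block. There is a measurement $(\Pi_\pi)$ on the passive copies which leaves the particles in $\rho^\pi$ with probability $1/|G|$. So we may replace the pair $(\rho,F)$ by $(\Psi,\tilde F)$, where $\tilde F=\sum_\pi F^\pi\otimes\Pi_\pi$. The projection on a symmetric subspace is its dimension times the uniform average of product projections. Hence, as in \cite{ckr},
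\[
|\Psi\rangle\langle\Psi|\le(N+1)^{bd^2}\int\bigotimes_q|\psi_q\rangle\langle\psi_q|\,\dd\psi ,
\]
where $\psi_q$ is constant on blocks. We are reduced to product states.

Let $m'\in\cX$ be the step profile of the marginals of the $\psi_q$. By Lemma~\ref{lem:flow}(i), the fields $h^q$ are close in $L^2$ to those of the orbit $\varphi_tm'$, uniformly in $\psi$, when $b$ is large. Step 1 now gives (i).

\emph{Step 3: proof of (iii).} We keep only the restriction on the first window. If $\dist(\nu(m'),\nu(m))>2r_0$, it has probability at most $e^{-cN}$ by Step 1.

Otherwise, let $\Lambda_q$ be the one-particle channel over $[0,l]$ in the field $h^q$, and let $\bar m^q$ be the block average of $m$. Since $\bar m^q\ge c\one$, the map $(1+\varepsilon_q)\bar m^q\tr(\cdot)-\Lambda_q$ is CP for $\varepsilon_q=C\|\Lambda_q-\bar m^q\tr(\cdot)\|$. Choose $l$ by Lemma~\ref{lem:flow}(iii), and then $r_0$ by Lemma~\ref{lem:flow}(ii), so that $\sum_q\varepsilon_q\le\delta N/4$ for all large $b$ and $N$.

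The reduced state of any $\chi$ on the particles and their copies is then at most $C^{\varepsilon N}e^{\delta N/4}\,(\bigotimes_q\bar m^q)\otimes\varsigma$, for some state $\varsigma$ of the copies. Since $\bigotimes_q\bar m^q$ is $G$-invariant,
\[
\langle\chi,\tilde F\chi\rangle\le C^{\varepsilon N}e^{\delta N/4}\tr\Big(F\bigotimes_q\bar m^q\Big)\le e^{\delta N/2}\tr(Fm^\otimes)
\]
for small $\varepsilon$ and large $b$. We conclude by \eqref{eq:cond}.
\end{proof}

\section{Long-time behaviour}\label{sec:long}

\subsection{Regeneration}

\begin{proposition}[Regeneration]\label{prop:regen}
Let $m$ be an equilibrium, stable or not, and let $\delta>0$. There are $r_0>0$ and $n_0$ such that, for $r\le r_0$, $n\ge n_0$, large $N$ and all $\rho\ge0$,
\begin{equation}\label{eq:regen}
e^{-\delta N}\tr(\cK^n\rho)\,\omega\ \le\ \cK^n\rho\ \le\ e^{\delta N}\tr(\cK^n\rho)\,\omega,\qquad\omega=\frac{\cK^nm^\otimes}{\tr(\cK^nm^\otimes)} .
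\end{equation}
\end{proposition}

\begin{proof}
We prove the claim with $4\delta$ in place of $\delta$. Put $a(E)=\tr(m^\otimes\log E)$ and $S_j=\cK^{*j}\one$. The $S_j$ decrease with $j$, and they are $c_0$-regular by \eqref{eq:reg}. By Proposition~\ref{prop:chaos}(ii), $\tr(m^\otimes S_j)\ge1/2$ for fixed $j$ and large $N$. Lemma~\ref{lem:conc} with $s=N^{-1/2}$ then gives $a(S_j)\ge-C\sqrt N$.

Let $E$ be $c_0$-regular, and let $\Pi$ be the spectral projection on $\{|\log E-a(E)|>\delta N\}$. By Lemma~\ref{lem:conc}, $\tr(\Pi m^\otimes)$ is exponentially small, uniformly in $E$. Apply Proposition~\ref{prop:chaos}(iii) with a smaller exponent. We find $l$ and $c\in(0,\delta]$ such that $\cK^{*l}\Pi\le e^{-cN}\one$ for small $r$. Therefore
\begin{equation}\label{eq:flat}
e^{a(E)-\delta N}\big(S_l-e^{-cN}\one\big)\ \le\ \cK^{*l}E\ \le\ \big(e^{a(E)+\delta N}+e^{-cN}\|E\|\big)\one .
\end{equation}
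We also use \eqref{eq:flat} with $\delta'=c/8$ in place of $\delta$, and call its constants $l'$ and $c'\le\delta'$.

Put $l''=\max(l,l')$ and $j_0=1+l''\lceil2(C_0+1)/c'\rceil$, and fix $n\ge3j_0$. Let $(x_j)$ be a nonincreasing positive sequence with $x_{j_0}\ge e^{-(C_0+1)N}x_1$. By the pigeonhole principle,
\begin{equation}\label{eq:pigeon}
x_{j+l''}\ge e^{-c'N/2}x_j\quad\text{for some }1\le j\le j_0-l''.
\end{equation}

\emph{The survival probability stabilizes.} Let $\rho$ be a state and $x_j=\tr(\rho S_j)$. By \eqref{eq:floor}, $x_{j_0}\ge e^{-C_0N}/2$, so \eqref{eq:pigeon} gives an index $j$. Take the lower bound in \eqref{eq:flat} for $\delta'$ and $E=S_n$, and apply $\cK^{*j}$. We obtain
\[
x_n\ge x_{n+j+l'}\ge e^{-\delta'N-C\sqrt N}\big(x_{j+l'}-e^{-c'N}x_j\big)\ge e^{-cN/2}x_{j_0}.
\]
Since $\rho$ is arbitrary,
\begin{equation}\label{eq:surv}
S_{j_0}\le e^{cN/2}S_n .
\end{equation}

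\emph{Every effect becomes flat.} Let $F\ge0$ be nonzero, $E_j=\cK^{*j}F$ and $x_j=\|E_j\|$. By \eqref{eq:floor}, $E_{j_0}\ge e^{-C_0N}x_1S_{j_0-1}$, so \eqref{eq:pigeon} again gives an index $j$. The upper bound in \eqref{eq:flat} for $E=E_j$ then yields $e^{a(E_j)}\ge e^{-2\delta N}x_j$. Apply $\cK^{*(n-j-l)}$ to the lower bound, and use \eqref{eq:surv}:
\[
E_n\ge e^{-3\delta N}x_j\big(S_{n-j}-e^{-cN}S_{n-j-l}\big)\ge\tfrac12e^{-3\delta N}x_jS_n .
\]
On the other hand, $E_n\le x_jS_{n-j}\le e^{\delta N/2}x_jS_n$.

So the ratio $\tr(F\cK^n\rho)/\tr(\cK^n\rho)$ varies with $\rho$ by a factor of at most $e^{4\delta N}$. At $\rho=m^\otimes$ it equals $\tr(F\omega)$. As $F$ is arbitrary, the claim follows.
\end{proof}

\subsection{A classical renewal process}
From now on, except in the proof of Theorem~\ref{th:signal}, Assumption~\ref{as:flow} holds. Let $\cK_i$ be the map \eqref{eq:K} for $m_i$. For integers $n\ge1$ and $t\ge0$, put
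\[
u_{ij}(r,n,t)=\tr\big(\cK_j^n\,\Phi_t\,\cK_i^n\,m_i^\otimes\big).
\]
This is the probability that the empirical measure of Proposition~\ref{prop:ldp} lies in an open set. The closure of this set lies in the corresponding set for any larger $r$. The infimum $\mathcal I_{ij}(r,n,t)$ of the rate function over the set is monotone in $r$, and at its points of continuity it equals $-\lim_NN^{-1}\log u_{ij}$. We discard the countably many other values of $r$, and define
\begin{equation}\label{eq:V}
V(i,j)=\sup_{r,n}\ \inf_{t}\ \mathcal I_{ij}(r,n,t).
\end{equation}

The infimum increases as $r$ decreases. It also increases with $n$, because $u_{ij}(r,n+1,t)\le u_{ij}(r,n,t+2)$. By \eqref{eq:floor} and Proposition~\ref{prop:chaos}(ii), $0\le V\le C_0$. Finally, \eqref{eq:regen} gives
\[
u_{ij'}(r,n,t+n+t')\ge e^{-\delta N}u_{ij}(r,n,t)\,u_{jj'}(r,n,t'),
\]
so $V$ satisfies the triangle inequality.

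Fix a small $\delta>0$. Choose $r$ small and $n$ large, so that three conditions hold:
\begin{itemize}
\item the $r$-balls around the $\nu(m_i)$ are disjoint;
\item \eqref{eq:regen} holds for each $i$, with a state $\omega_i$;
\item the infimum in \eqref{eq:V} is at least $V(i,j)-\delta$.
\end{itemize}
We write $x\lesssim y$ if $x\le e^{C(k)\delta N}y$ for large $N$, and $x\approx y$ if also $y\lesssim x$.

A \emph{period} consists of $n$ windows. Put $\Phi=\Phi_n$, $\cB_i=\cK_i^n$, and $\cB_0=\Phi-\sum_{i\ge1}\cB_i$, which is CP. These maps assign to each period a \emph{symbol} in $\{0,\dots,k\}$.

Along each orbit of \eqref{eq:flow}, there is a period in which the laws of all the windows are at distance less than $r/2$ from the same $\nu(m_i)$. By compactness of $\cX$, this happens within a fixed number $t_1$ of periods. Proposition~\ref{prop:chaos}(i) gives
\begin{equation}\label{eq:return}
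\tr(\cB_0^{t_1}\rho)\le e^{-cN}\quad\text{for all states }\rho .
\end{equation}

Put $\varepsilon=\frac12e^{-\delta N}$. Split each $\cB_i$, $i\ge1$, into the map $\rho\mapsto\varepsilon\tr(\cB_i\rho)\omega_i$ and a remainder. By \eqref{eq:regen}, the remainder is at least $\cB_i/2$. We now have $2k+1$ positive maps with the trace-preserving sum $\Phi$. They define a random sequence of outcomes and of conditional states.

We call the outcome of $\varepsilon\tr(\cB_i\,\cdot)\omega_i$ a \emph{renewal at $i$}. Every nonzero symbol is a renewal with conditional probability $\varepsilon$. After a renewal at $i$, the state is exactly $\omega_i$. The evolution without renewal is
\[
\cR=\Phi-\varepsilon\sum_{i\ge1}\tr(\cB_i\,\cdot)\,\omega_i\ \ge\ \Phi/2 .
\]
Let $\tau$ be the number of periods until the next renewal, and let $J$ be its place. By \eqref{eq:return}, $\tr(\cR^{t_1}\rho)\le1-\varepsilon/2$. Hence, from any state,
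\begin{equation}\label{eq:tail}
\mathbb P(\tau>t)=\tr(\cR^t\rho)\le2e^{-t/\vartheta},\qquad\vartheta=2t_1/\varepsilon\approx1 .
\end{equation}
Write $\mathbb P_i,\EE_i$ for the process started from $\omega_i$. Proposition~\ref{prop:chaos}(ii) gives
\begin{equation}\label{eq:lazy}
\mathbb P_i(\tau=1,J=i)\ge\varepsilon/2\ge1/\vartheta .
\end{equation}
The places of successive renewals form a Markov chain, with matrix $P=(p_{ij})$, $p_{ij}=\mathbb P_i(J=j)$.

\begin{lemma}\label{lem:p}
For $i\neq j$, we have $p_{ij}\approx e^{-NV(i,j)}$.
\end{lemma}

\begin{proof}
Choose $t$ with $\mathcal I_{ij}(r,n,t)\le V(i,j)+\delta$. Choose $t'<n$ so that $t+t'=sn$ with $s$ an integer. Since $\tr(\cK_j^{t'}\omega_j)\to1$, \eqref{eq:regen} gives $u_{ij}(r,n,sn)\gtrsim u_{ij}(r,n,t)$. Thus
\[
p_{ij}\ge\varepsilon\tr(\cB_j\cR^s\omega_i)\ge\varepsilon2^{-s}u_{ij}(r,n,sn)\gtrsim e^{-NV(i,j)} .
\]

Conversely, after any symbol $i\ge1$ the conditional state is at most $2e^{\delta N}\omega_i$. By \eqref{eq:return}, there is a fixed $t_0$ such that $t_0$ successive zeros have probability at most $e^{-C_0N}$. So, whatever the past, the next nonzero symbol is $j$ with probability at most
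\[
2e^{\delta N}\sum_{s<t_0}\tr(\cB_j\Phi^s\omega_i)+e^{-C_0N}\lesssim e^{-NV(i,j)} .
\]
Except with probability $e^{-N^2}$, a renewal occurs within $\lceil N^2/\varepsilon\rceil\approx1$ nonzero symbols. Suppose that it occurs at $j$. Erasing loops, we find among these symbols, in chronological order, the steps of a self-avoiding path from $i$ to $j$. This path has fewer than $k$ steps. Sum over such paths and over the positions of their steps, and use the triangle inequality for $V$.
\end{proof}

Let $\pi$ be the invariant law of $P$, and let $i^*$ maximize $\pi$. Let $T_j\ge0$ be the number of steps that the chain needs to reach $j$, and put $\mathsf H=1+\max_i\EE_iT_{i^*}$. Give each forest the weight $\prod p_{ij}$ over its arrows. We use two tree formulas \cite{pt}. First, $\pi_i$ is proportional to the total weight of the forests with the single root $i$. Second, for every $i$,
\[
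\sum_j\pi_j\EE_iT_j=\sum_{\lambda\in\mathrm{spec}P,\ \lambda\ne1}\frac1{1-\lambda}
=\frac{\text{total weight of the forests with two roots}}{\text{total weight of the forests with one root}} ,
\]
where eigenvalues are counted with multiplicity. The left side is at least $(\mathsf H-1)/k$. In the other direction, optional stopping gives, for every vector $v$,
\begin{equation}\label{eq:poisson}
\max_i|v_i-v_{i^*}|\le\mathsf H\,\|(1-P)v\|_\infty .
\end{equation}
An eigenvector for $\lambda\ne1$ has mean zero under $\pi$, so $|1-\lambda|^{-1}\le2\mathsf H$. With Lemma~\ref{lem:p}, we conclude that
\begin{equation}\label{eq:tree}
\pi_i\approx e^{-NU(i)},\qquad\mathsf H\approx e^{N\Gamma}.
\end{equation}

Put $\bar\tau=\sum_i\pi_i\EE_i\tau\in[1,C\vartheta]$. The state $\bar\tau^{-1}\sum_i\pi_i\sum_{t\ge0}\cR^t\omega_i$ is fixed by $\Phi$, so it equals $\rho_N^{\rm st}$. Therefore
\begin{equation}\label{eq:weights}
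\varepsilon\tr(\cB_i\rho^{\rm st}_N)=\pi_i/\bar\tau\approx e^{-NU(i)} .
\end{equation}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
We show that $\mathsf H\lesssim t_N\lesssim1/g_N\lesssim\mathsf H$. By \eqref{eq:tree}, the two limits then follow as $\delta\to0$. The norm of $\bL_N$ for the trace norm is at most $CN$, so $t_N\ge c/N$ and $g_N\le CN$.

\emph{Step 1: $\mathsf H\lesssim t_N$.} After time $Nt_N$, every state is within $2^{1-N}$ of $\rho^{\rm st}_N$. By \eqref{eq:weights}, the next full period is a renewal at $i^*$ with probability at least $c/\vartheta$, provided $\delta$ is small. Repeating this trial gives $\mathsf H\le C\vartheta(Nt_N+2)$.

\emph{Step 2: $t_N\lesssim1/g_N$.} In this step, norms of maps refer to the trace norm. By \eqref{eq:tail}, $\|\cR^{s}\|\le1/4$ for some integer $s\le C\vartheta$. The map $\Phi^{s}-\cR^{s}$ takes values in the span of the $\cR^t\omega_i$ with $t<s$.

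Put $s'=s+\lceil1/g_N\rceil$ and $\cT=\Phi^{s'}-\rho^{\rm st}_N\tr(\cdot)$. The spectral radius of $\cT$ is less than $1/2$. Moreover $\cT=\cT_0+\cT_1$, where $\|\cT_0\|\le1/4$, $\|\cT_1\|\le3$, and $\cT_1$ has rank at most $\varrho=ks+1$.

For $|z|>1/2$, the map $\mathcal C(z)=\cT_1(z-\cT_0)^{-1}$ has rank at most $\varrho$ and norm at most $12$. On this domain, $\det(1-\mathcal C(z))$ is holomorphic, has no zero, and is bounded by $13^\varrho$. It equals $1$ at infinity. Harnack's inequality for positive harmonic functions gives $|\det(1-\mathcal C(z))|\ge C^{-\varrho}$ on $|z|=3/4$. By the Cayley--Hamilton theorem, $\|(1-\mathcal C)^{-1}\|\le C^\varrho/|\det(1-\mathcal C)|$. So the resolvent
\[
(z-\cT)^{-1}=(z-\cT_0)^{-1}(1-\mathcal C(z))^{-1}
\]
has norm at most $C^\varrho$ on this circle. Cauchy's formula yields $\|\cT^j\|\le C^\varrho(3/4)^j$. Hence $t_N\le Cn\varrho s'\lesssim1/g_N$.

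\emph{Step 3: $1/g_N\lesssim\mathsf H$.} Take $O\ne0$ with $\Phi^*O=e^{-\zeta}O$, where $\zeta=\zeta_1+\iu\zeta_2$, $\zeta_1=ng_N$ and $|\zeta_2|\le\pi$. We may assume that $\zeta_1\le\vartheta^{-10}$, as otherwise there is nothing to prove.

If $\rho_t$ is the conditional state after $t$ periods, then $e^{\zeta t}\tr(O\rho_t)$ is a martingale. By \eqref{eq:tail} we may stop it at $\tau$. With $v_i=\tr(O\omega_i)$, this gives
\[
\tr(O\rho_0)=\EE[e^{\zeta\tau}v_J]\quad\text{for every initial state }\rho_0 .
\]
So $v\ne0$, and we normalize it by $v_{i_0}=\|v\|_\infty=1$. Start from $\omega_{i_0}$, take real parts and use \eqref{eq:lazy}:
\[
1\le\EE_{i_0}[e^{\zeta_1\tau}]-\frac{1-\cos\zeta_2}{\vartheta}\le1+C\zeta_1\vartheta-\frac{1-\cos\zeta_2}{\vartheta}.
\]
Therefore $|\zeta|\le C\vartheta^{-4}$.

Next we bound $|\zeta|$ from below. The vector $w=(1-P)v$ has entries $w_i=\EE_i[(e^{\zeta\tau}-1)v_J]$. By \eqref{eq:poisson}, $|v_i-v_{i^*}|\le C\mathsf H\vartheta|\zeta|$, and hence also $|v_i-1|\le C\mathsf H\vartheta|\zeta|$. Expanding the exponential,
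\[
0=\sum_i\pi_iw_i=\zeta\bar\tau+O(\mathsf H\vartheta^2|\zeta|^2).
\]
Thus $|\zeta|\ge c/(\mathsf H\vartheta^2)$.

It remains to show that $|\zeta_2|\le C\zeta_1$. Suppose that $\zeta_1\le\beta|\zeta_2|$, with $\beta$ small. Start from $\omega_{i_0}$, and let $\tau_j,J_j$ be the times and places of the renewals. The martingale $e^{\zeta\tau_j}v_{J_j}$ starts at $1$. Stop it when $\tau_j$ first exceeds $2\pi/|\zeta_2|$. By \eqref{eq:tail}, its second absolute moment is then at most $e^{4\pi\beta}+o(1)$. By Doob's inequality, it stays within $C\sqrt\beta$ of $1$ with probability at least $1/2$.

Consider the $k+1$ times $2\pi j/((k+1)|\zeta_2|)$, for $0\le j\le k$. With probability $1-o(1)$, each of them is followed by a renewal within $\vartheta^2$ periods. Since $\vartheta^2|\zeta|\to0$, every $(k+1)$-th root of unity is within $C\sqrt\beta+o(1)$ of some entry of $v$. But $v$ has only $k$ entries. This is impossible if $\beta$ is small in terms of $k$. Hence $\zeta_1\ge c|\zeta|\gtrsim1/\mathsf H$.

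\emph{Step 4: positivity.} Let $m_i$ be asymptotically stable, and let $4r_1$ be the least distance between two of the $\nu(m_j)$. Choose $r_2<r_1$ and $T\in\mathbb N$ such that orbits starting within $2r_2$ of $m_i$ stay within $r_1$ of it, and are within $r_2/2$ at time $T$.

Apply Proposition~\ref{prop:chaos}(i), with precision $r_2/2$, to any $T+1$ consecutive windows. Outside an event of probability $e^{-cN}$, if the first is within $r_2$ of $\nu(m_i)$, then all are within $2r_1$ and the last is again within $r_2$. So $u_{ij}(r,n,t)\le(2n+t)e^{-cN}$ for $j\neq i$ and $r\le r_2$, with $c$ independent of $n$ and $t$. Thus $V(i,j)\ge c$ for all $j\ne i$.

If two equilibria are asymptotically stable, an optimal forest with one root has an arrow out of one of them. Deleting this arrow shows that $\mathcal V_2<\mathcal V_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:stat}]
Stationarity gives, for all $t$ and $t_0$,
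\[
\Phi^t\cB_i\rho^{\rm st}_N\ \le\ \rho^{\rm st}_N=\sum_{s<t_0}\sum_{j\ge1}\cB_0^s\cB_j\rho^{\rm st}_N+\cB_0^{t_0}\rho^{\rm st}_N .
\]
Let $f$ be a continuous function of the empirical measure of the outcomes, and put $E^f=\sum_{o_1,\dots,o_N}e^{Nf}\bigotimes_qF_{o_q}$. By \eqref{eq:return}, the last term above contributes negligibly to $\tr(E^f\rho^{\rm st}_N)$ once the fixed number $t_0$ is large. By \eqref{eq:regen}, \eqref{eq:weights} and $\cB_0\le\Phi$,
\[
\tr(E^f\rho^{\rm st}_N)\approx\sum_i\sum_{t<t_0}e^{-NU(i)}\tr\big(E^f\Phi^t\cK_i^nm_i^\otimes\big).
\]
By Proposition~\ref{prop:ldp} and Varadhan's lemma, each trace on the right has an exponential rate, provided that $r$ avoids a further countable set. Letting $\delta\to0$, we see that $N^{-1}\log\tr(E^f\rho^{\rm st}_N)$ converges. Interlacing two sequences of graphs shows that the limit depends only on $\W$. On a compact metric space, the existence of these limits for all continuous $f$ implies the LDP, by Bryc's theorem \cite[Theorem 4.4.2]{dz}.

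We turn to the selection rule. By Assumption~\ref{as:flow}, every $\varphi_n$-invariant probability measure is carried by the equilibria. Consider the fraction of the first $t$ periods during which an orbit is not $r/2$-close to an equilibrium. By the Krylov--Bogolyubov argument, it tends to $0$ as $t\to\infty$, uniformly over orbits. Proposition~\ref{prop:chaos}(i) and stationarity then give $\tr(\cB_0\rho^{\rm st}_N)\to0$. For small $\delta$, \eqref{eq:weights} shows that
\[
\Big\|\rho^{\rm st}_N-\sum_{i:\,U(i)=0}\cB_i\rho^{\rm st}_N\Big\|_1\to0 .
\]
Under $m_i^\otimes$ the outcomes are independent. A fixed deviation of their empirical measure from $\dd u\otimes(\tr(F_om_i^u))_o$ thus has exponentially small probability. By Proposition~\ref{prop:chaos}(iii), the same is true under $\cB_i\rho^{\rm st}_N$ when $r$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:signal}]
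The generator $\bL^s_N$ is admissible. By Lemma~\ref{lem:harnack} and \eqref{eq:floor}, the operator $E_t=(e^{t\bL_N^s})^*\one$ satisfies $E_t\ge e^{-CN}\|E_t\|\one$ for $t\ge1$, with $C$ independent of $t$. By positivity, $\|E_t\|$ is submultiplicative, and $E_{jt}\ge(e^{-CN}\|E_t\|)^j\one$. So $\Lambda_N=\lim_tt^{-1}\log\|E_t\|$ exists, and for every initial state,
\begin{equation}\label{eq:uniform}
\big|\log\EE[e^{sX_t}]-t\Lambda_N\big|\le CN,\qquad t\ge1 .
\end{equation}
For fixed $t$ and the initial state $\one/d^N$, the quantity $N^{-1}\log\EE[e^{sX_t}]$ has a limit which depends on the graphs only through $\W$. This follows from Lemmas~\ref{lem:stab} and~\ref{lem:species} and from \eqref{eq:block}. Dividing \eqref{eq:uniform} by $Nt$ and letting $t\to\infty$, we conclude that $\Lambda_N/N$ converges.

Now start from $m^\otimes$, where $m$ is an equilibrium. Jensen's inequality and Proposition~\ref{prop:chaos}(ii) give $\log\EE[e^{sX_t}]\ge sNt\,\jmath(m)+o(N)$. Hence $\Lambda(s)\ge s\,\jmath(m)$ for all $s$. Since $\Lambda(0)=0$, two different slopes exclude differentiability at $0$.
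\end{proof}

\section{A bistable example}\label{sec:example}

Take qubits on Erd\H{o}s--R\'enyi graphs, so that $\W\equiv p$. With the Pauli matrices and $\sigma_+=(\sigma_x+\iu\sigma_y)/2$, let
\[
\tilde H=\tfrac12\sigma_z,\qquad A=\tfrac J2\sigma_x\otimes\sigma_x,\qquad L=\tfrac1{\sqrt2}\sigma_+,
\]
\[
\mathcal D\rho=\tfrac12(\sigma_x\rho\sigma_x-\rho)+\tfrac18(\sigma_z\rho\sigma_z-\rho)+\tfrac12(\Delta\rho-\rho).
\]
Put $\beta=pJ$ and suppose that $\beta>12$. The Bloch vector of $\bar m=\int m^u\dd u$ solves
\[
\dot x=-y-x,\qquad\dot y=x-\beta xz-2y,\qquad\dot z=\beta xy-2z+\tfrac12 .
\]
The quantity $e=z-\frac14+\frac\beta2x^2$ satisfies $\dot e=-2e$, and
\[
\ddot x+3\dot x+\big(3-\tfrac\beta4\big)x+\tfrac{\beta^2}2x^3=\beta xe .
\]
This is a damped motion in a double well, with an exponentially decaying force. The energy identity gives $\int_0^\infty\dot x^2\dd t<\infty$. All derivatives are bounded, so $\dot x$ and $\ddot x$ tend to $0$. Hence $x$ converges to $0$ or to $x_\pm=\pm\sqrt{(\beta-12)/(2\beta^2)}$. The last two equilibria are linearly stable.

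The differences $m^u-\bar m$ evolve by one linear map, independent of $u$, which contracts by Lemma~\ref{lem:flow}(iii). So Assumption~\ref{as:flow} holds with $k=3$, and two equilibria are asymptotically stable in $\cX$.

By Theorem~\ref{th:gap}, for almost every sequence of graphs, $g_N=e^{-N\Gamma+o(N)}$ with a deterministic $\Gamma>0$. This exponent is the same as for the complete graph with coupling $pJ$. The homodyne signal distinguishes $x_+$ from $x_-$. The counting signal distinguishes both, where $z=3/\beta$, from the third equilibrium, where $z=1/4$. By Theorem~\ref{th:signal}, $\Lambda$ has a corner at $0$ for both types of detection.

\section{Conclusions}\label{sec:conc}

For quantum particles with graphon interaction, nondegenerate noise and a convergent limiting flow with finitely many equilibria, we have reduced the long-time dynamics to a classical renewal process on these equilibria. This gives the exponential rate of the spectral gap and of the mixing time, and a rule that selects the stationary phases. The costs $V(i,j)$ are built from limits of finite-dimensional min--max values, and we have no closed formula for them. Degenerate noise, including the case $\mathcal D=0$, limit cycles, feedback control and the subexponential prefactors are not covered.

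\end{document}
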